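# The dynamic law of large numbers for finite-state mean-field chains: a proof by Jensen gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N$ agents move in continuous time between $d$ states, at bounded rates that are Lipschitz functions of the current frequencies. On bounded time intervals the frequencies follow the kinetic equation. The weak error is $O(N^{-1/2})$ for Lipschitz test functions, and $O(1/N)$, with no explicit dependence on $d$, when the rates and the test function are $C^2$. We derive both estimates, in the quantitative form given by Kolokoltsov and Malafeyev, from one inequality. Its proof consists of a coupling, a Taylor expansion and Gronwall's lemma. The limiting flow is never differentiated with respect to its initial point, and nothing is mollified.

## Preface

A large pool of interacting agents is usually studied by replacing its Markov chain with an ordinary differential equation. In the work of Kolokoltsov and Malafeyev [KM] this step is justified by the *dynamic law of large numbers* (LLN), which we take as their main theorem. It has two parts.

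(1) For smooth coefficients the error is of order $1/N$ (Theorems 2.4.1 and 2.4.2 of [KM]). This is proved there through the second derivatives of the limiting flow.

(2) For Lipschitz coefficients the error is of order $N^{-1/2}$ (Theorem 2.5.1 of [KM]). This is deduced there from (1) by smoothing.

We prove both parts at once. Let $X^N$ be the chain, $g$ its drift and $f$ a test function. The mean $\mu=\mathbf E X^N$ satisfies $\dot\mu=\mathbf E g(X^N)$. If expectation commuted with $g$ and $f$, there would be no error at all. So it suffices to bound the *Jensen gap*
$$\mathbf E F(X^N(t))-F(\mathbf E X^N(t)).$$
The conditional mean of $X^N(t)$ is a martingale running from $\mathbf E X^N(t)$ to $X^N(t)$. It makes $O(N)$ jumps, and a coupling shows that each has size $O(1/N)$. For smooth $F$ each jump therefore contributes $O(N^{-2})$ to the gap. The choice $F(x)=\sum_i x_i^2$ then settles the Lipschitz case.

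Section 1 describes the model, and Section 2 contains the whole argument. Sections 3 and 4 read off the two parts, and Section 5 adds a major player. Earlier work is discussed in the Appendix. The discrete-time and countable-state models of [KM] are not treated.

## Basic notation

Vectors are rows, $\|x\|=\sum_i|x_i|$, and $|x|$ is the Euclidean norm. For matrices, $\|A\|=\max_i\sum_j|A_{ij}|$, so that $\|xA\|\le\|x\|\,\|A\|$. The simplex of probability vectors in $\mathbf R^d$ is $\Sigma_d$, and $S_N=\Sigma_d\cap N^{-1}\mathbf Z^d$.

For a scalar or vector function $F$ on $\Sigma_d$, let $[F]_1$ be its Lipschitz constant. If $F$ is $C^1$, let $[F]_2$ be the least constant such that
$$\|F(v)-F(u)-DF(u)(v-u)\|\le\tfrac12[F]_2\|v-u\|^2,\qquad u,v\in\Sigma_d .$$
In all other cases put $[F]_2=\infty$. For a scalar $f\in C^2(\Sigma_d)$, Taylor's formula gives $[f]_2\le\|f^{(2)}\|$, where $\|f^{(2)}\|=\sup_{i,j,x}|\partial_i\partial_jf(x)|$.

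## 1. Mean-field interacting particle systems

Let $Q(t,x)$, for $t\ge0$ and $x\in\Sigma_d$, be $d\times d$ matrices with non-negative off-diagonal entries and zero row sums. **Throughout, $Q$ is piecewise continuous in $t$, bounded, and Lipschitz in $x$ uniformly in $t$.** Put
$$q=\sup_{t,x}\|Q(t,x)\|,\qquad \omega=q+\sup_{t,\,u\ne v}\frac{\|Q(t,u)-Q(t,v)\|}{\|u-v\|}.$$
These are the norms $\|Q\|$ and $\|Q\|_{bLip}$ of [KM]. We assume $q>0$, since otherwise nothing moves.

An agent in state $i$ passes to $j\neq i$ at rate $Q_{ij}(t,z)$, where $z\in S_N$ is the current vector of frequencies. The frequencies form a Markov chain with generator
$$L_t\phi(z)=\sum_{i\ne j}Nz_iQ_{ij}(t,z)\,[\phi(z^{ij})-\phi(z)],\qquad z^{ij}=z+\frac{e_j-e_i}{N},$$
where terms with $z_i=0$ are omitted. Since $|Q_{ii}|\le q/2$, the total jump rate is at most $Nq/2$.

Let $X^N(t)$ be this chain started from $y\in S_N$ at time $0$. Any other initial time is reduced to $0$ by a shift. The state space is finite, so Kolmogorov's forward equation gives
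$$\frac{d}{ds}\mathbf E\,\phi_s(X^N(s))=\mathbf E\,(\partial_s\phi_s+L_s\phi_s)(X^N(s))\tag{1.1}$$
for functions $\phi_s$ that are piecewise $C^1$ in $s$. Identities involving time derivatives are understood to hold away from the discontinuities.

Applied to the identity map, $L_t$ gives the drift $g_t(x)=xQ(t,x)$. It satisfies $[g_t]_1\le\omega$, because
$$g_t(u)-g_t(v)=(u-v)Q(t,u)+v\,(Q(t,u)-Q(t,v)).$$
Let $X_x(t)$ solve the *kinetic equation*
$$\dot X=g_t(X),\qquad X(0)=x\in\Sigma_d .$$
The solution exists, is unique and stays in $\Sigma_d$. To see this, extend $Q$ to $\mathbf R^d$ by the nearest-point projection onto $\Sigma_d$. The extended drift is locally Lipschitz with linear growth. Its trajectory solves a forward Kolmogorov equation, and hence remains a probability vector.

If a curve $u$ in $\Sigma_d$ satisfies $\dot u=g_s(u)+r(s)$, then Gronwall's lemma gives
$$\|u(t)-X_x(t)\|\le e^{\omega t}\|u(0)-x\|+\int_0^te^{\omega(t-s)}\|r(s)\|\,ds.\tag{1.2}$$

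## 2. Jensen gaps and the basic estimate

Fix $t>0$. For $s\le t$ and $z\in S_N$, let $m_s(z)\in\Sigma_d$ be the mean position at time $t$ of the chain started from $z$ at time $s$. Then $m_t(z)=z$, and Kolmogorov's backward equation reads $\partial_sm_s=-L_sm_s$.

**Proposition 2.1.** *If $z\in S_N$, $z_i>0$ and $j\ne i$, then*
$$\|m_s(z^{ij})-m_s(z)\|\le\frac2N\,e^{\omega(t-s)}.$$

*Proof.* Give each agent an independent Poisson clock of rate $q$. When its clock rings at time $r$, an agent in state $k$ draws its next state from row $k$ of the stochastic matrix $I+Q(r,X)/q$, where $X$ is the current vector of frequencies. This realises the chain.

Start two populations at time $s$, with frequencies $z$ and $z^{ij}$, that differ in one agent. Use the same clocks in both. At each ring, couple the two draws maximally, so that draws with laws $p,p'$ differ with probability $\frac12\|p-p'\|$.

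Let $H$ be the number of agents whose two states differ. The two vectors of frequencies satisfy $\|X-X'\|\le2H/N$. The count $H$ increases, by one, only when an agent with the same state in both populations receives different draws. At any ring this has probability at most
$$\frac1{2q}\,\|Q(r,X)-Q(r,X')\|\le\frac{\omega H}{qN}.$$
Clocks ring at total rate $qN$, so $\frac{d}{dr}\mathbf EH\le\omega\,\mathbf EH$. As $H(s)=1$, we get $\mathbf E\|X(t)-X'(t)\|\le\frac2N\,\mathbf EH(t)\le\frac2Ne^{\omega(t-s)}$. ∎

For a Lipschitz function $F$ on $\Sigma_d$, put
$$\Delta_t(F)=\min\left\{\frac{qt}{N}\,[F]_2,\ \sqrt{\frac{dqt}{N}}\,[F]_1\right\}.$$

**Proposition 2.2.** *For every Lipschitz function $F$ on $\Sigma_d$, scalar or vector,*
$$\|\mathbf EF(X^N(t))-F(\mathbf EX^N(t))\|\le e^{2\omega t}\Delta_t(F).$$

*Proof.* Suppose first that $[F]_2<\infty$, and apply (1.1) to $\phi_s=F\circ m_s$. At the endpoints, $\phi_t=F$ and $\phi_0(y)=F(\mathbf EX^N(t))$. Write $u=m_s(z)$ and $u^{ij}=m_s(z^{ij})$. By the backward equation,
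$$(\partial_s\phi_s+L_s\phi_s)(z)=\sum_{i\ne j}Nz_iQ_{ij}(s,z)\,\big[F(u^{ij})-F(u)-DF(u)(u^{ij}-u)\big].$$
By Proposition 2.1, the norm of this sum is at most
$$\frac{Nq}{2}\cdot\frac{[F]_2}{2}\cdot\frac{4e^{2\omega t}}{N^2}=\frac qN\,[F]_2\,e^{2\omega t}.$$
Integration over $[0,t]$ gives the first bound in the minimum.

Now apply this bound to the function $|x|^2$. For $u,v\in\Sigma_d$ the coordinates of $v-u$ sum to zero, so none exceeds $\frac12\|v-u\|$ in modulus. The Taylor remainder $|v-u|^2$ is therefore at most $\frac12\|v-u\|^2$, that is, $[\,|\cdot|^2]_2\le1$. Hence
$$\mathbf E\,|X^N(t)-\mathbf EX^N(t)|^2\le\frac{qt}{N}\,e^{2\omega t}.$$
For any Lipschitz $F$, the gap is at most $[F]_1\,\mathbf E\|X^N(t)-\mathbf EX^N(t)\|$. By the Cauchy–Schwarz inequality this is at most $[F]_1\sqrt{dqt/N}\,e^{\omega t}$. ∎

We denote the error, and the contribution of the initial points, by
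$$\mathcal E=|\mathbf Ef(X^N(t))-f(X_x(t))|,\qquad \mathcal I=e^{\omega t}[f]_1\|y-x\|.$$

**Theorem 2.1.** *For all $N$, $t>0$, $y\in S_N$, $x\in\Sigma_d$ and Lipschitz $f:\Sigma_d\to\mathbf R$,*
$$\mathcal E\le e^{2\omega t}\Big(\Delta_t(f)+t\,[f]_1\sup_{s\le t}\Delta_t(g_s)\Big)+\mathcal I.\tag{2.1}$$

*Proof.* By (1.1), the mean $\mu(s)=\mathbf EX^N(s)$ satisfies $\dot\mu=\mathbf Eg_s(X^N(s))=g_s(\mu)+r(s)$, where $r(s)$ is the Jensen gap of $g_s$ at time $s$. Proposition 2.2 gives $\|r(s)\|\le e^{2\omega s}\Delta_t(g_s)$ for $s\le t$. So, by (1.2),
$$\|\mu(t)-X_x(t)\|\le e^{\omega t}\|y-x\|+te^{2\omega t}\sup_{s\le t}\Delta_t(g_s).$$
Finally,
$$\mathcal E\le|\mathbf Ef(X^N(t))-f(\mu(t))|+[f]_1\|\mu(t)-X_x(t)\|,$$
and Proposition 2.2 bounds the first term. ∎

It remains only to choose an entry in each minimum.

## 3. Dynamic LLN: smooth coefficients

For $Q$ of class $C^2$ in $x$, put $\|Q\|_{C^2}=q+q_1+q_2$, where
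$$q_1=\max_i\sum_j\sup_{k,t,x}|\partial_kQ_{ij}|,\qquad q_2=\max_i\sum_j\sup_{k,l,t,x}|\partial_k\partial_lQ_{ij}|.$$

**Theorem 3.1.** *If $\|Q\|_{C^2}<\infty$ and $f\in C^2(\Sigma_d)$, then*
$$\mathcal E\le\frac{qt}{N}\Big(\|f^{(2)}\|+2t\,[f]_1\|Q\|_{C^2}\Big)e^{2\omega t}+\mathcal I.$$

*Proof.* The second derivative of $g_s$ in a direction $h$ is $2h\,DQ[h]+x\,D^2Q[h,h]$. Its norm is at most $(2q_1+q_2)\|h\|^2$, so $[g_s]_2\le2\|Q\|_{C^2}$. Take the first entry of both minima in (2.1). ∎

This gives the estimates of Theorems 2.4.1 and 2.4.2 of [KM], with $e^{2\omega t}$ in place of $e^{3\omega t}$. Their assertion about continuous $f$ is contained in the next theorem.

## 4. Dynamic LLN: Lipschitz coefficients

**Theorem 4.1.** *Let $Q$ satisfy only the assumptions of Section 1.*

*(i) If $f\in C^2(\Sigma_d)$, then*
$$\mathcal E\le te^{2\omega t}\left(\omega\sqrt{\frac{dqt}{N}}\,[f]_1+\frac qN\,\|f^{(2)}\|\right)+\mathcal I.$$

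*(ii) If $f$ is Lipschitz, then*
$$\mathcal E\le e^{3\omega t}\sqrt{\frac{dqt}{N}}\,[f]_1+\mathcal I.$$

*(iii) If $f$ is continuous and $y=y_N\to x$, then $\mathcal E\to0$ as $N\to\infty$, uniformly on bounded time intervals. The convergence is uniform in $x$ whenever $y_N\to x$ uniformly.*

*Proof.* In (2.1) use $\Delta_t(g_s)\le\omega\sqrt{dqt/N}$. The first entry of $\Delta_t(f)$ gives (i). The second entry, together with $1+\omega t\le e^{\omega t}$, gives (ii). For (iii), approximate $f$ uniformly by Lipschitz functions and apply (ii). ∎

This contains Theorem 2.5.1 of [KM]. Its two rates carry the factor $C\omega(d+q)$, with $C$ unspecified, where ours carry $\omega\sqrt{dq}$ and $\sqrt{dq}$. Thus $C=1$ serves in the first rate and $C=\omega^{-1/2}$ in the second. Its remaining estimate, on the dependence of $f(X_x(t))$ on $x$, is (1.2) with $r=0$.

**Remark.** In the second rate, $C$ must be allowed to depend on $\omega$ in this way when $\omega$ is small. Take $d=2$, $Q_{12}=Q_{21}=\omega/2$, $N$ even, $x=y=(\frac12,\frac12)$, $f(u)=|u_1-\frac12|$ and $t=1/\omega$. By a change of time, $\mathcal E$ is a positive number independent of $\omega$. On the other hand, $\omega(d+q)\sqrt t$ is of order $\sqrt\omega$ as $\omega\to0$.

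## 5. Dynamic LLN with a major player

Now let the rates $Q(x,b)$ depend on the control $b$ of a principal, with Lipschitz constant $\varkappa$ in $b$. Suppose that the principal plays $b^*(x,N)$ against $N$ agents, and that $|b^*(x,N)-b^*(x)|\le\delta_N$ for all $x$. The chain is built from $Q^N(x)=Q(x,b^*(x,N))$, and the kinetic equation from $Q^\infty(x)=Q(x,b^*(x))$. The following gives the estimate of Theorem 2.6.1 of [KM].

**Theorem 5.1.** *If the bounded Lipschitz norms of $Q^N$ and $Q^\infty$ are at most $\omega$, then for Lipschitz $f$,*
$$\mathcal E\le e^{3\omega t}\,[f]_1\left(\sqrt{\frac{d\omega t}{N}}+\varkappa t\delta_N+\|y-x\|\right).$$

*Proof.* Apply Theorem 4.1(ii) to $Q^N$. The drifts $xQ^N(x)$ and $xQ^\infty(x)$ differ by at most $\varkappa\delta_N$. By (1.2), their trajectories from $x$ differ by at most $\varkappa t\delta_Ne^{\omega t}$. ∎

## Appendix: Notes and complements

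1. *Comparison of generators.* The usual route to the rate $1/N$ inserts the limiting flow into the generator of the chain; see [Ko], [Ga] and [KM]. One must show that the flow is twice differentiable in its initial point, estimate both variational equations, and use the associated transport equation. In a heterogeneous setting, Allmeier and Gast [AG] single out the second-derivative bound as their most technical step. Here Proposition 2.1 replaces all of this. It concerns only first differences and needs only Lipschitz rates, which is why one argument serves both parts of the theorem.

2. *Direct estimates.* The martingale and Gronwall argument of Kurtz [Ku], surveyed in [DN], gives the order $N^{-1/2}$. If Theorem 4.1(ii) is all that is wanted, it remains the shorter proof, since it needs no coupling. It does not give the rate $1/N$. The simplification claimed here concerns the $1/N$ estimate and the theorem as a whole.

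   Armbruster [Ar] proves mean-square convergence for smooth drifts by expanding the drift about the mean and comparing differential equations. The proof of Theorem 2.1 uses the same device. However, a single expansion bounds the gap by $\frac12[F]_2\,\mathbf E\|X^N-\mathbf EX^N\|^2$, which can be of order $d/N$. Expanding at each jump, as in Proposition 2.2, removes the factor $d$ and so recovers the constants of [KM].

3. *Coupling and concentration.* The closest precedents are the papers of Luczak and McDiarmid [LM] and of Luczak [Lu] on queueing and routing models. There a coupling yields concentration about the mean, and concentration shows that the mean nearly solves the differential equation. That overall plan is theirs.

   Proposition 2.1 is a standard disagreement coupling, of the kind that gives a lower curvature bound in the sense of Ollivier [Ol]. Differentiating a nonlinear function of a conditional expectation is the semigroup interpolation of Bakry and Émery; see [BGL]. What this note adds is the use of that interpolation for the vector of conditional means, in the $\ell^1$ norm and with an arbitrary $F$. This takes the place of both concentration inequalities and flow sensitivity, and leads to the single estimate (2.1).
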